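\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\mB}{\mathcal B}
\newcommand{\mF}{\mathcal F}
\newcommand{\mI}{\mathcal I}
\newcommand{\mP}{\mathcal P}
\newcommand{\mR}{\mathcal R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Recurrent Events Analysis With Informative Visits and Silent, State-Dependent Loss to Follow-Up: A Sharp Threshold for Root-$n$ Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An electronic health record shows when a patient came to the clinic, but usually not when the patient left the health system. We study recurrent event analysis when no censoring time is observed. A patient who stays in care is assumed to return eventually, and the exit hazard is an unspecified bounded function of time and of a state recorded at the latest visit. No Poisson, renewal or frailty structure is imposed. Under support and mixing conditions, unlimited follow-up identifies the joint law of visits, events and measured covariates. For finitely many states, we estimate this law by a backward recursion. Let $\kappa$ bound the exit hazard, let $r$ be the rate at which visit timing forgets its starting date, and let $\tau$ be the length of follow-up. Under regularity conditions that include exponential tails for the gaps between visits, the minimax rate for means of the record over a fixed period is $n^{-1/2}+n^{-r/\kappa}+e^{-r\tau}$, up to an arbitrarily small loss in $r$. With long enough follow-up, uniform root-$n$ estimation is possible exactly when $\kappa<2r$. In that case follow-up of order $\log n$ is necessary and sufficient, and we obtain asymptotically normal estimators for the proportional rate model under visiting at random.
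\end{abstract}

\section{Introduction}

Two things have to be reconstructed before event risks can be estimated from electronic health records (EHRs): the covariate values of the patients at risk, and the set of patients at risk. Much is known about the first. \citet{li} fitted the proportional rate model of \citet{lin} by smoothing the covariates measured at non-event visits. \citet{sun} allowed those visits to depend on the recorded history, using inverse weights of the kind introduced by \citet{lsr}. Recent work also lets the recording process depend on unobserved quantities \citep{yang,diaz}.

The second problem enters through the weights. The visit model of \citet{sun} is fitted with the indicators $I(C\ge t)$, where $C$ is the censoring time. A prospective transplant cohort supplies $C$, but a routine EHR usually does not. A patient who has moved away leaves the same trace as one who has not yet come back. Silent exit is thus a form of visiting not at random, in which an unobserved state sets the visit rate to zero. Censoring at the last visit does not repair it. For example, with Poisson visits of rate $\lambda$, a constant exit hazard $\kappa$ and unlimited follow-up, the mean time to the last visit is $\lambda/\{\kappa(\lambda+\kappa)\}$, so occurrence-exposure rates are inflated by the factor $1+\kappa/\lambda$.

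Existing approaches need a convention, extra data or a model for the visits. \citet{lesko} compared censoring conventions. \citet{hu} used a censoring distribution that is known or estimated from a supplementary sample, and a recent preprint uses censoring times recorded for part of the cohort \citep{miss}. Open capture-recapture models \citep{cormack,jolly,seber} separate exit from non-detection by assuming that detection is memoryless. Customer attrition models use mixed Poisson purchases \citep{smc} or parametric extensions \citep{ghosh}. Such assumptions are hard to defend for clinical visits, which are partly scheduled and partly driven by unmeasured health.

In this article, we show that such a model for the visits is not needed. The exponential of the cumulative exit hazard solves a linear equation whose kernel is observable, even when the visits depend on their entire past. We prove three results.
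\begin{enumerate}
\item Under support and mixing conditions, unlimited follow-up identifies the law of the uncensored record. Exit may depend on the recorded history through a general state, but not separately on the date of the latest visit (Theorem \ref{t:id}).
\item With finitely many states and regularity conditions (A1)--(A5), a backward recursion estimates means of the uncensored record. It is root-$n$ consistent and asymptotically normal when the exit hazard is below twice the forgetting rate of the visits and follow-up is a large enough multiple of $\log n$. Under the models of \citet{sun}, the same holds for the regression coefficients (Theorems \ref{t:est} and \ref{t:beta}).
\item Neither the factor two nor the logarithmic follow-up can be improved by any estimator (Theorem \ref{t:low}).
\end{enumerate}
We know of no earlier root-$n$ theory for this problem that dispenses with both the censoring times and a visit model. Several ideas are borrowed. Recovering a transition law from a discounted kernel through a positive eigenfunction is due to \citet{hs} and \citet{ross} in asset pricing. Our uniqueness argument is of the type of \citet{cd}. Inverse censoring weights are due to \citet{rr}, and the threshold resembles the one for urn processes \citep{janson}.

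Section 2 gives the model and the identification result. Section 3 presents the estimators and the lower bound, and Section 4 discusses limitations. Regularity conditions and proofs are in the Appendix.

\section{Model Setup}

\subsection{The potential record and the outcome model}

Let $0=V_0<V_1<\cdots$ be the visits that a patient would make without leaving. The mark $Y_k$ contains what is recorded at $V_k$, including whether it is an event visit and the covariate value $Z(V_k)$. Write $H_k=(V_0,Y_0,\ldots,V_k,Y_k)$, and call the whole sequence the \emph{potential record}. Given $H_k$, we assume that $V_{k+1}$ has a probability density $p(t\mid H_k)\le B$. In particular, a patient who stays in care eventually returns. The dependence on $H_k$ is unspecified, and it may arise from scheduling, from frailties or from unmeasured values of $Z(\cdot)$.

Fix $t_0\ge1$ and let $k^*$ be the number of potential visits in $(0,t_0]$. Our basic target is
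\[
\theta(f)=E f(H_{k^*}),\qquad |f(H_k)|\le B^{k+1}.
\]
Examples are the mean number of events and the probability of remaining event-free at a given time.

Let $N^*$ and $O^*$ count the potential event and non-event visits. The models of \citet{sun} are
\begin{align}
E\{dN^*(t)\mid Z(t)\}&=\exp\{\beta_0^\top Z(t)\}\mu_0(t)dt,\label{event}\\
E\{dO^*(t)\mid Z(t),X(t)\}&=\exp\{\alpha_0^\top X(t)\}\lambda_0(t)dt,\label{visit}
\end{align}
where $X(t)$ is a known function of the record before $t$. Equation (\ref{visit}) includes their assumption of visiting at random. We use these two models only in Section 3.2.

\subsection{The exit time model}

Let the \emph{state} $J_k$ be a known function of $H_k$ with values in a Polish space. It might combine a baseline stratum, the latest creatinine category and an indicator of previous infection. Put $J(t)=J_k$ for $V_k<t\le V_{k+1}$. We assume
\begin{equation}\label{exit}
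\Pr(C>t\mid\text{potential record})=\exp\Big\{-\int_0^t a_{J(v)}(v)dv\Big\},
\end{equation}
where the hazards $0\le a_j\le\kappa$ are unspecified. Visit $k$ is recorded if $\delta_k=I(V_k<C)$ equals one. For each of $n$ independent patients we see the recorded visits up to a data lock $\tau\le\infty$, and nothing else.

Write $A_j(t)=\int_0^ta_j(v)dv$ and $\phi_j=\exp(A_j)$. Given the potential record, $\delta_k$ has mean $1/W_k$, where
\begin{equation}\label{W}
W_k=\exp\sum_{i<k}\{A_{J_i}(V_{i+1})-A_{J_i}(V_i)\}.
\end{equation}
By telescoping, $\theta(f)=E\Gamma$, with
\begin{equation}\label{Gamma}
\Gamma=f(H_0)+\sum_{k=1}^{k^*}\delta_kW_k\{f(H_k)-f(H_{k-1})\}.
\end{equation}
This expression involves only recorded visits and the functions $A_j$. The task is to find $A_j$ without seeing a single exit.

\subsection{Identification}

Let $w_j(ds)\,w(dj)$ be a disintegration of the mean measure of the recorded pairs $(V_k,J_k)$. Pool all recorded visits at date $s$ in state $j$. Let $P_j(s,dt)=p_j(s,t)dt$ be the distribution of the next potential visit, and let $K_j(s,dt)$ be the defective distribution of the next recorded visit. Only $K_j$ is observable.

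Because $W_k$ is a function of $H_k$, conditioning on $\delta_k=1$ does not change $p(\cdot\mid H_k)$. Hence $p_j(s,\cdot)$ is a mixture of these densities, and $K_j(s,dt)=P_j(s,dt)\phi_j(s)/\phi_j(t)$. Since $P_j$ has total mass one,
\begin{equation}\label{balance}
\phi_j(s)=\int K_j(s,dt)\,\phi_j(t).
\end{equation}
Thus the patients who return, once reweighted, must account for all who were seen at $s$.

Consider an auxiliary Markov chain with kernel $P_j$, and let $S^t$ be its first position beyond $t$. The actual visits need not be Markov. We use two conditions, each for $w$-almost every $j$.
\begin{itemize}
\item[(I1)] If $s_j$ is the left end of the support of $w_j$, then Lebesgue measure on $(s_j,\infty)$ is absolutely continuous with respect to $w_j$.
\item[(I2)] From each starting date $s\ge s_j$, the overshoots $\{S^t-t:t\ge s\}$ are tight. For any two such dates, the total variation distance between the laws of $S^t$ tends to zero as $t\to\infty$.
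\end{itemize}
Condition (I1) is an exclusion restriction: the state must not reveal the date of the latest visit. It can hold for very rich states. With finitely many marks and positive joint densities for $(V_k,Y_k)$ given $H_{k-1}$, one may take $J_k=(H_{(k-1)\vee0},Y_k)$, which contains every mark and every earlier date. Without an exclusion, (\ref{balance}) would give only one scalar constraint for each unknown hazard function.

For finite follow-up, choose $M$ and $L>0$ with $M+L\le\tau$. Let $\psi_j(s)$ be the probability that the defective chain $K_j$, started at $s\le M$, first passes $M$ by landing in $(M,M+L]$. It satisfies
\begin{equation}\label{psi}
\psi_j(s)=\int K_j(s,dt)\psi_j(t)\quad(s\le M),\qquad \psi_j(t)=I(t\le M+L)\quad(t>M).
\end{equation}
Under (I1), it is determined almost everywhere by the law of the data before the lock.

\begin{theorem}\label{t:id}
Assume the setting of Sections 2.1 and 2.2, and (I1).

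(a) Suppose (I2) holds and $\tau=\infty$. Consider any other model with eventual return that satisfies (\ref{exit}) for the same state and some locally integrable hazards. If it gives the same law of the recorded data, then it gives the same law of the potential record.

(b) Suppose the hazard of $V_{k+1}$ given $H_k$ is always at least $\lambda>0$. Then (I2) holds, and for $s_j\le s'\le s\le M$,
\[
\Big|\log\frac{\psi_j(s)}{\psi_j(s')}-\{A_j(s)-A_j(s')\}\Big|\le
\frac{(1+\kappa/\lambda)\,e^{-\lambda(M-s)}}{1-e^{-(\lambda+\kappa)L}}.
\]
\end{theorem}

The hypothesis of (b) is the positivity condition familiar from inverse intensity weighting. The resulting error is small at realistic values. With $\lambda=4$ and $\kappa=0.2$ per year, $L=0.25$ years and a lock at $M+L=s+2$ years, the bound is below $0.0015$.

\section{Model Estimation}

\subsection{Estimation under silent exit}

From now on the set of states is finite. Let $u_j(s,t)$ be the density of $\sum_{k\ge1}P_j^k(s,\cdot)$, which is the visit rate at $t$ of the auxiliary chain started at $s$. The \emph{forgetting rate} $r$ is defined by the requirement
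\begin{equation}\label{forget}
|u_j(s,t)-u_j(0,t)|\le Be^{-r(t-s)},\qquad 0\le s<t.
\end{equation}
We write $\mP(\kappa,r)$ for the class of models that satisfy (A1)--(A5) in the Appendix. These conditions comprise (\ref{forget}), an exponential tail for the gaps, positive visit rates in every state and weak continuity requirements.

The estimator has two steps and uses the bound $\kappa$. Take a fixed integer $L\ge L_0$, with $L_0$ given in the Appendix, and set
\[
M=\min\big\{\lfloor\tau\rfloor-L,\ \lfloor(\log n-\sqrt{\log n})/\kappa\rfloor\big\},\qquad
\bar n_m=ne^{-\kappa(m\wedge M)}.
\]
Divide each block $\mB_m=(m,m+1]$ into $\lceil\bar n_m^{1/2}\log n\rceil$ right-closed cells of equal width $b_m$. The cells widen as the cohort shrinks. The origin is a separate cell, and $t_c$ denotes the right end of cell $c$.

In the first step, we solve the empirical version of (\ref{psi}) for each state $j$. Let $\mR_c$ be the set of patients whose latest recorded visit at time $t_c$ lies in $c$ and has state $j$. Let $n_c=|\mR_c|$, and let $T_{ic}$ be the next recorded visit of patient $i\in\mR_c$, with $T_{ic}=\infty$ if there is none. Starting from $\wh\psi_j(t)=I(t\le M+L)$ for $t>M$, compute backward in time
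\begin{equation}\label{rec}
\wh\psi_j(s)=\frac1{n_c}\sum_{i\in\mR_c}\wh\psi_j(T_{ic}),\qquad s\in c\subset[0,M].
\end{equation}
Visits after the lock would contribute zero, so they are not needed.

In the second step, we smooth with a bandwidth $h\le1$. Put $\wh A_j(0)=0$ and
\[
\wh A_j(lh)=\log\Big\{\frac1{h\wh\psi_j(0)}\int_{(l-1/2)h}^{(l+1/2)h}\wh\psi_j(t)dt\Big\},\qquad l=1,\ldots,\lceil t_0/h\rceil,
\]
and interpolate linearly. If any of these quantities is undefined, set $\wh A_j=0$. Substituting $\wh A_j$ in (\ref{W}) and averaging (\ref{Gamma}) over the patients gives $\wh\theta(f)$.

\begin{theorem}\label{t:est}
Assume (A1)--(A5), and let $\tau=\tau_n\to\infty$ or $\tau=\infty$.

(a) Let $0<q<r$ and $\epsilon_n=n^{-1/2}+e^{-qM}$. If $h\to0$ and $\epsilon_n/h\to0$, then $\wh\theta(f)-\theta(f)=O_p(\epsilon_n+h^2)$. The probability bound is uniform over $\mP(\kappa,r)$ and over $f$ with $|f(H_k)|\le B^{k+1}$.

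(b) Suppose that $\kappa<2r$, $\liminf\tau_n/\log n>1/(2r)$, $nh^2\to\infty$ and $nh^4\to0$. For a fixed model and a fixed $f$,
\[
\sqrt n\{\wh\theta(f)-\theta(f)\}=n^{-1/2}\sum_{i=1}^n\Psi_i+o_p(1),
\]
where the $\Psi_i$ are independent copies of the mean zero, square integrable variable (\ref{IF}). In particular, the limit distribution is normal.
\end{theorem}

The threshold has a simple sufficient condition. If the hazard of $V_{k+1}$ given $H_k$ is bounded and is at least $\lambda>3\kappa$, then the tail and forgetting conditions (A2) and (A3) hold with $r=\lambda/2-\kappa>\kappa/2$. This is shown after the proof of Theorem \ref{t:id}.

\subsection{Estimating the event process}

We now apply $\wh\theta$ to each term in binned versions of the estimating equations of \citet{sun}. Partition $(0,t_0]$ into intervals $\mI_l$ of length $h$, with $t_0/h$ an integer, and define
\begin{align*}
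U_1(\alpha)&=\sum_l\Big[\wh\theta\Big(\int_{\mI_l}XdO^*\Big)-\wh\theta\{O^*(\mI_l)\}
\frac{\wh\theta(\int_{\mI_l}Xe^{\alpha^\top X}dt)}{\wh\theta(\int_{\mI_l}e^{\alpha^\top X}dt)}\Big],\\
U_2(\alpha,\beta)&=\sum_l\Big[\wh\theta\Big(\int_{\mI_l}ZdN^*\Big)-\wh\theta\{N^*(\mI_l)\}
\frac{\wh\theta(\int_{\mI_l}Ze^{\beta^\top Z-\alpha^\top X}dO^*)}{\wh\theta(\int_{\mI_l}e^{\beta^\top Z-\alpha^\top X}dO^*)}\Big].
\end{align*}
Every integral is a function of the potential record on $[0,t_0]$. Neither $C$ nor a covariate value between visits is used.

\begin{theorem}\label{t:beta}
Assume (\ref{event}), (\ref{visit}), (A6) and the conditions of Theorem \ref{t:est}(b). With probability tending to one, $(U_1,U_2)$ has a unique zero $(\wh\alpha,\wh\beta)$ in a fixed neighborhood of $(\alpha_0,\beta_0)$. Moreover, $\sqrt n(\wh\alpha-\alpha_0,\wh\beta-\beta_0)$ is asymptotically normal with mean zero.
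\end{theorem}

When the limiting variance is positive, a confidence interval needs no variance formula. One can split the cohort into a fixed number of equal groups and form the Student $t$ interval from the group estimates \citep{im}.

\subsection{Estimation when attrition is fast or follow-up is short}

Information about early exits lies partly in visits made much later. The influence of visits at date $t$ decays like $e^{-rt}$, while their sampling error can grow like $n^{-1/2}e^{\kappa t/2}$. The next theorem shows that no estimator escapes this competition.

\begin{theorem}\label{t:low}
Fix $\kappa,r>0$ and the set of states. In (A1)--(A5), take $B$ sufficiently large and $\varpi(x)=Bx$. Let $\theta=EN^*(1/2)$. There is $\epsilon>0$ such that, for all large $n$, all $\tau\in[1,\infty]$ and every estimator $\tilde\theta$,
\[
\sup_{\mP(\kappa,r)}\Pr\big\{|\tilde\theta-\theta|\ge\epsilon(n^{-1/2}+n^{-r/\kappa}+e^{-r\tau})\big\}\ge1/4.
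\]
If $\kappa=2r$, the same holds with the error bound $\epsilon(\log n/n)^{1/2}$.
\end{theorem}

As $\tau_n\to\infty$, Theorem \ref{t:est}(a) with $h=\epsilon_n^{1/2}$ attains this rate with $r$ replaced by any smaller number. With unlimited follow-up, uniform root-$n$ estimation is therefore possible if and only if $\kappa<2r$. The constant $1/(2r)$ in the follow-up requirement of Theorem \ref{t:est}(b) is also sharp.

\section{Discussion}

Under the conditions above, the visits carry enough information to replace the censoring times in a recurrent event analysis. What matters is how quickly visit timing forgets its past relative to how quickly patients leave.

The results have limits. Exit may not depend on unrecorded health, or separately on the time since the latest visit, and temporary absences are treated as long gaps. Identification allows general states, but the estimation theory covers finitely many states and a common lock. For fixed $\tau$ there is an unavoidable worst-case error, although it is exponentially small. We have not shown that the estimator is efficient, and we report no simulations or data analysis. A regression model for exit with continuous covariates would be a useful next step.

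\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Fix the finite set of states, constants $\kappa,r>0$ and $B\ge2$, and a nondecreasing function $\varpi$ with $\varpi(0+)=0$. Put $\gamma=2(\kappa+r)$. In addition to (\ref{exit}), we assume the following for every state $j$.
\begin{itemize}
\item[(A1)] $0\le a_j\le\kappa$, and $a_j$ has total variation at most $B$ on $[0,t_0+2]$.
\item[(A2)] The probability density $p(t\mid H_k)$ is at most $Be^{-\gamma(t-V_k)}$.
\item[(A3)] $u_j\le B$, and (\ref{forget}) holds.
\item[(A4)] $w_j(0):=\Pr(J_0=j)\ge1/B$. For $t>0$, the rate $w_j(t)$ of recorded visits with state $j$ lies between $G(t)/B$ and $BG(t)$, where $G(t)=\Pr(C>t)$.
\item[(A5)] With $p_j$ extended by zero, for all $m\ge0$ and all $x,y$,
\begin{gather*}
\int_{\mB_m}\!\int|p_j(s+x,t+y)-p_j(s,t)|\,dt\,ds\le\varpi(|x|+|y|),\\
\int|p_j(0,t+y)-p_j(0,t)|\,dt\le\varpi(|y|).
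\end{gather*}
\end{itemize}
Condition (A5) allows jumps. It only asks that the continuity of translation in $L_1$ be uniform over blocks. Theorem \ref{t:beta} needs one more condition.
\begin{itemize}
\item[(A6)] $Z$ is bounded, and $X$ is bounded over all records. On $[0,t_0]$, the functions $\mu_0$ and $\lambda_0$ are positive and Lipschitz. The functions $s^{(k)}(t)=E\{Z(t)^{\otimes k}e^{\beta_0^\top Z(t)}\}$ are Lipschitz for $k=0,1$, and $\int_0^{t_0}\{s^{(2)}-(s^{(1)})^{\otimes2}/s^{(0)}\}\mu_0dt$ is nonsingular. The same holds with $(X,\alpha_0,\lambda_0)$ in place of $(Z,\beta_0,\mu_0)$.
\end{itemize}
Let $L_0$ be the least positive integer with $(B/\gamma+B^2/\gamma^2)e^{-\gamma L_0}\le1/2$.

\section*{Proof of Theorem \ref{t:id}}

(a) Fix $j$ and drop it from the notation. The other model has a continuous nondecreasing function $\tilde\phi$ that solves (\ref{balance}) with the same $K$. Thus $\xi=\tilde\phi/\phi$ is positive and continuous, and $P\xi=\xi$ holds $w_j$-almost everywhere. Start the auxiliary chain at a date $s$ where this equation holds. By (I1) and the existence of densities, the chain avoids the exceptional set, so $\xi$ along the chain is a nonnegative martingale. Since the densities are bounded, the chain passes any $t$ in finitely many steps. Therefore $E_s\xi(S^t)\le\xi(s)$.

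For $v\ge t$ we have $\xi(v)\ge\xi(t)e^{-\kappa(v-t)}$. It follows that
\[
\xi(t)\le\xi(s)\big/E_se^{-\kappa(S^t-t)},
\]
so $\xi$ is bounded on $[s,\infty)$ by tightness. Optional stopping now gives $\xi(s)=E_s\xi(S^t)$. Letting $t\to\infty$ and using (I2), we find that $\xi$ takes the same value at any two such starting dates. By (I1) and continuity, it is constant on $[s_j,\infty)$. Hence the two models give the same $\delta_kW_k$ almost surely. In both, $Eg(H_k)=E\{\delta_kW_kg(H_k)\}$ for every bounded $g$ and every $k$. This proves (a).

(b) A mixture of laws with hazards at least $\lambda$ has hazard at least $\lambda$. We can therefore generate each step of the chain as the earlier of an independent time and the next point of a Poisson process of rate $\lambda$. Let chains started at $s'\le s$ share this process. They meet at its first point after $s$ and can be kept together from then on. So the laws of $S^t$ are within $e^{-\lambda(t-s)}$ in total variation, and the overshoot is stochastically smaller than an exponential variable of rate $\lambda$. This gives (I2).

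The factors $\phi(s)/\phi(t)$ in $K$ telescope along a path. Hence $\psi(s)=\phi(s)E_sg(S^M)/\phi(M)$, where $g(t)=I(t\le M+L)\phi(M)/\phi(t)\in[0,1]$ for $t>M$. We have $|E_sg(S^M)-E_{s'}g(S^M)|\le e^{-\lambda(M-s)}$, and both expectations are at least $\int_0^L\lambda e^{-(\lambda+\kappa)v}dv$. The bound follows from $|\log x-\log y|\le|x-y|/(x\wedge y)$. \qed

If the hazards are also at most $B$, then $p(t\mid H_k)\le Be^{-\lambda(t-V_k)}$. Since $u(s,t)$ is the expected intensity of the chain at $t$, we have $u\le B$, and the coupling gives $|u(s,t)-u(0,t)|\le Be^{-\lambda(t-s)}$. This proves the claim after Theorem \ref{t:est}.

\section*{Proof of Theorem \ref{t:est}}

We first analyze the recursion for one state and drop $j$. Increasing $q$ slightly if necessary, assume $q\ne\kappa/2$, and fix $q'\in(q,r)$. The symbol $\lesssim$ hides constants that depend only on the class, $t_0$, $q$ and $q'$. All bounds are uniform over the class unless a fixed model is specified.

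Treat the origin as a block $\mB_{-1}=\{0\}$, with $b_{-1}=1$ and $\bar n_{-1}=n$. Let $\iota$ be the unit mass at zero. We identify a measure with its density with respect to $\iota$ plus Lebesgue measure. We write $\|\cdot\|$ for the corresponding $L_2$ norm and $\|\cdot\|_m$ for the norm on $\mB_m$. For a kernel $Q$, let $\|Q\|_{m,d}$ be the norm of $\sigma\mapsto\sigma Q$ from $L_2(\mB_m)$ to $L_2(\mB_{m+d})$. Note that $\bar n_m\ge e^{\sqrt{\log n}}$, $M=O(\log n)$, and $b_m\le b_{m+d}\le2e^{\kappa d/2}b_m$ for $m\ge0$.

Let $\bar\phi=\phi(t_c)$ on cell $c$. Define $T_{ic}$ without regard to the lock, which does not change (\ref{rec}), and put
\[
\omega_{ic}=I(T_{ic}<\infty)\frac{\bar\phi(T_{ic})}{\phi(t_c)},\qquad
e_c=\frac1{n_c}\sum_{i\in\mR_c}(\omega_{ic}-1).
\]
For $s\in c\subset[0,M]$, let $\wh Q(s,\cdot)$ spread mass $\omega_{ic}/n_c$ uniformly over the cell containing $T_{ic}$, for each $i\in\mR_c$. If $n_c>0$, its total mass is $1+e_c$. Put $\Delta=\wh Q-P$ for $s\le M$, and $\wh Q=\Delta=0$ for $s>M$. With $R=\wh\psi/\bar\phi$, recursion (\ref{rec}) reads $R=\wh QR$ on $[0,M]$.

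Let $\mF_c$ be generated by all recorded visits up to $t_c$, and let $\omega^\circ_{ic}=\omega_{ic}-E(\omega_{ic}\mid\mF_c)$.

\begin{lemma}\label{l:one}
For $i\in\mR_c$ and $c\subset\mB_m$ with $m<M$,
\[
|E(\omega_{ic}\mid\mF_c)-1|\lesssim\bar n_m^{-1/2}/\log n,\qquad E(\omega_{ic}^2\mid\mF_c)\lesssim1.
\]
If $g_c$ are $\mF_c$-measurable vectors with $\sum_cn_c|g_c|^2\le v$ for a constant $v$, then $E|\sum_cg_c\sum_{i\in\mR_c}\omega_{ic}^\circ|^2\lesssim v$.
\end{lemma}

\begin{proof}
Let $s=V_k$ be the patient's latest visit and let $b=b_{m\vee0}$. Given $\mF_c$, the time $T_{ic}$ has density $\{1+O(b)\}p(t\mid H_k)\phi(s)/\phi(t)$ on $(t_c,\infty)$. Hence
\[
E(\omega_{ic}\mid\mF_c)=\{1+O(b)\}\int_{t_c}^\infty p(t\mid H_k)\frac{\bar\phi(t)}{\phi(t)}dt=1+O(b),
\]
by (A2) and the bound on the growth of the cells. The second moment is bounded by a multiple of $\int p(t\mid H_k)e^{\kappa(t-s)}dt\lesssim1$.

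Take two distinct terms $(i,c)$ and $(i',c')$ with $t_c\le t_{c'}$. If $i\ne i'$, they are independent given $\mF_{c'}$. If $i=i'$, the first is known at $t_{c'}$ on the event $i\in\mR_{c'}$. In either case they are orthogonal, which gives the last claim.
\end{proof}

Let $p_c=\Pr(i\in\mR_c)$. By (A2), $p_c=\{1+O(b_m)\}\int_cw$ for $c\subset\mB_m$ and $m\ge0$. Since $e^{-\kappa(t-s)}\le G(t)/G(s)\le1$ for $s\le t$, condition (A4) gives $p_c\asymp G(m)b_m$. Thus $np_c\gtrsim\bar n_mb_m$, and this also holds at the origin.

\begin{lemma}\label{l:good}
There are $\eta_n\to0$ and events $\Omega_n$ with probability tending to one on which $|n_c/(np_c)-1|\le\eta_n$ for all $c\subset[0,M]$, and $\|\Delta\|_{m,d}\le\eta_ne^{-q'd}$ for all $-1\le m<M$ and $d\ge0$.
\end{lemma}

\begin{proof}
The first claim follows from Bernstein's inequality, since $\min_cnp_c/\log n\to\infty$. Let $\tilde Q$ be $\wh Q$ with $n_c$ replaced by $np_c$, and let $Q=E\tilde Q$. The rows of $\wh Q$ and $\tilde Q$ differ by factors $1+o_p(1)$ uniformly, and $\|P\|_{m,d}\lesssim e^{-\gamma d}$. It therefore suffices to treat $\tilde Q-P$.

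On a pair of distinct cells, the density of $Q$ is $1+O(b_M)$ times an average of $p$ over that pair, with weights proportional to $w(s)$. On a diagonal pair it is zero. By (A4) and (A5), the $L_1$ distance between the densities of $Q$ and $P$ on $\mB_m\times\mB_{m+d}$ is $O\{b_M+\varpi(2b_M)\}$. Both densities are $O(e^{-\gamma d})$ there. The Hilbert--Schmidt norm then gives $\|Q-P\|_{m,d}=o(1)e^{-q'd}$.

For $m=-1$, a variance calculation gives $E\|\tilde Q-Q\|_{-1,d}^2\lesssim e^{-2rd}/(nb_0)$. Multiplying by $e^{2q'd}$ and summing over $d$ settles this case.

For $m\ge0$, put $\tilde n=nG(m)\ge\bar n_m$, so that $\tilde nb_m\ge\tilde n^{1/2}/(2\log n)$. Let $\Pi_i$ be the matrix with entries $I(i\in\mR_c,\,T_{ic}\in c')$, for $c\subset\mB_m$ and $c'\subset\mB_{m+d}$. It has at most one nonzero entry in each row and in each column, because $T_{ic}$ is the patient's first visit in $c'$. Thus its operator norm is at most one. Both $E\Pi_i\Pi_i^\top$ and $E\Pi_i^\top\Pi_i$ are diagonal, with entries $O\{G(m)b_{m+d}e^{-\gamma d}\}$.

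We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp}. If independent centered $d_1\times d_2$ matrices $\Xi_i$ have norm at most $2$, and $v$ bounds the norms of $\sum E\Xi_i\Xi_i^\top$ and $\sum E\Xi_i^\top\Xi_i$, then
\[
\Pr\Big(\Big\|\sum\Xi_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2v+4x/3)\}.
\]
With $\Xi_i=\Pi_i-E\Pi_i$, we have
\[
\|\tilde Q-Q\|_{m,d}\lesssim e^{\kappa d}(b_m/b_{m+d})^{1/2}(\tilde nb_m)^{-1}\Big\|\sum\Xi_i\Big\|.
\]
Hence, with probability at least $1-1/n$,
\[
\|\tilde Q-Q\|_{m,d}\lesssim e^{-rd}\Big(\frac{\log n}{\tilde nb_m}\Big)^{1/2}+e^{\kappa d}\frac{\log n}{\tilde nb_m}.
\]
For $d\le d_m=\log\tilde n/(2\kappa+r+q')$, the right side is $o(1)e^{-q'd}$. There are $O(\log^2n)$ such pairs $(m,d)$.

Finally, the expected number of transitions from $\mB_m$ with $d>d_m$ is $O(\tilde ne^{-\gamma d_m})$. This is a fixed negative power of $\tilde n$, so its sum over $m<M$ tends to zero. With probability tending to one, $\tilde Q$ therefore vanishes on all these blocks. There $\|\tilde Q-P\|_{m,d}\lesssim e^{-\gamma d}=o(1)e^{-q'd}$.
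\end{proof}

The recursion runs backward, but its adjoint runs forward and is adapted to the data. Let $\sigma$ be a deterministic measure on $[0,t_0+2]$ with $0<\|\sigma\|<\infty$ and total mass $\bar\sigma$. We allow $\sigma$ to be vector valued, and no constant below depends on its dimension. Define
\[
\wh\nu=\sigma+\wh\nu\wh Q,\qquad\nu=(\sigma-\bar\sigma\iota)\sum_{k\ge0}P^k,\qquad
D_m=\bar\sigma+\sum_{l<m}\sum_{c\subset\mB_l}\wh\nu(c)e_c.
\]
The restriction of $\wh\nu$ to $[0,t_c]$ is $\mF_c$-measurable. Let $D_m^*=\max_{-1\le l\le m}|D_l|$ and $x_m=\|\sigma\|e^{-qm}+D_m^*$. Let $\pi$ be the law of $S^M$ for the chain started at zero, and write $\sigma R=\int Rd\sigma$.

\begin{lemma}\label{l:stab}
We have $\|\nu\|_m\lesssim\|\sigma\|e^{-rm}$. There is a constant $C_1$ such that, on $\Omega_n$ and for large $n$,
\begin{gather}
\|\wh\nu\|_m\le C_1x_m\quad(-1\le m<M),\label{s1}\\
\|\wh\nu-\nu-D_mu(0,\cdot)\|_m\lesssim\eta_nx_m\quad(0\le m<M),\label{s2}\\
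|\sigma R/\pi R-D_M|\lesssim\|\sigma\|e^{-qM}+(\eta_n+e^{-\gamma M})D_M^*.\label{s3}
\end{gather}
\end{lemma}

\begin{proof}
The first claim follows from (A3), because $\sigma-\bar\sigma\iota$ has mass zero and bounded support.

Put $\xi=\wh\nu\Delta$ and $z_m=\sum_{l\le m}e^{-q'(m-l)}\|\wh\nu\|_l$, so that $\|\xi\|_m\le\eta_nz_m$. On $[0,M]$ we have $\wh\nu=\sigma+\xi+\wh\nu P$. Thus, for $0<t\le M$,
\[
\wh\nu(t)=\nu(t)+u(0,t)\Big\{\bar\sigma+\int_0^t\xi\Big\}+\xi(t)+\int_0^t\xi(s)\{u(s,t)-u(0,t)\}ds.
\]
Let $t\in\mB_m$. The blocks before $\mB_m$ contribute total mass $D_m-\bar\sigma$ to $\xi$, of which $O(\eta_nz_m)$ lies beyond $t$. The block $\mB_m$ contributes $O(\eta_nz_m)$. So the term in braces is $D_m+O(\eta_nz_m)$. By (\ref{forget}) and $q'<r$, the last integral is $O(\eta_nz_m)$.

The left side of (\ref{s2}) is therefore $O(\eta_nz_m)$, and $\|\wh\nu\|_m\lesssim x_m+\eta_nz_m$. The latter also holds for $m=-1$. Let $y=\max_{m<M}\|\wh\nu\|_m/x_m$. Since $q<q'$, we have $z_m\lesssim yx_m$, whence $y\lesssim1+\eta_ny$. This proves (\ref{s1}) and (\ref{s2}).

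From $R=\wh QR$ on $[0,M]$ we get $\sigma R=\int_{(M,\infty)}Rd\wh\nu$. On $(M,\infty)$,
\[
\wh\nu(t)=\xi(t)+\int_{[0,M]}p(s,t)\wh\nu(ds),\qquad
\pi(t)=p(0,t)+\int_0^Mu(0,s)p(s,t)ds.
\]
The $L_1$ norm of $\xi$ on this range is $O(\eta_nx_M)$. Lemma \ref{l:good} gives $|D_{l+1}-D_l|\lesssim\eta_n\|\wh\nu\|_l$. Together with (\ref{s1}) and (\ref{s2}), this yields
\[
\|\wh\nu-D_Mu(0,\cdot)\|_m\lesssim(M-m)(\|\sigma\|e^{-qm}+\eta_nD_M^*),\qquad0\le m<M.
\]
At the origin, $|\wh\nu(0)-D_M|\le\|\sigma\|+D_M^*$. One step of $P$ from $\mB_m$ passes $M$ with probability $O\{e^{-\gamma(M-m)}\}$. Summing over $m$ bounds $\int_M^\infty|\wh\nu-D_M\pi|$ by a multiple of the right side of (\ref{s3}). It remains to note that $0\le R\le1/\phi(M)$ beyond $M$, and that $\pi R\ge e^{-\kappa L_0}/\{2\phi(M)\}$ by the choice of $L_0$.
\end{proof}

For a scalar $\sigma$ of mass zero, define
\[
\zeta_j(\sigma)=\sum_{k\ge0}\delta_kI(J_k=j)\frac{\nu(V_k)}{w_j(V_k)}\,\omega_k^\circ,\qquad
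\omega_k^\circ=\delta_{k+1}\frac{\phi_j(V_{k+1})}{\phi_j(V_k)}-1.
\]
The terms are martingale differences in $k$. Those with $V_k>m_0$ have total variance $O(\int_{m_0}^\infty\nu^2/w_j)$, which is $O\{\|\sigma\|^2e^{-(2r-\kappa)m_0}\}$ if $\kappa<2r$. In that case $\zeta_j(\sigma)$ has mean zero and finite variance.

\begin{lemma}\label{l:main}
Let $\bar\sigma=0$. (a) Uniformly in $\sigma$, we have $|\sigma R|/R(0)=O_p(\epsilon_n\|\sigma\|)$. (b) Suppose that $q>\kappa/2$ and $e^{-qM}=o(n^{-1/2})$. For a fixed model and a fixed scalar $\sigma$, we have $\sigma R/R(0)=\Pn\zeta_j(\sigma)+o_p(n^{-1/2})$, where $\Pn$ denotes the average over patients.
\end{lemma}

\begin{proof}
(a) For the moment allow any $\bar\sigma$, and fix $z>0$. For $c\subset\mB_m$, put $\nu^z(c)=\wh\nu(c)$ if $n_c\ge np_c/2$ and the norm of $\wh\nu$ on $\mB_m\cap[0,t_c]$ is at most $C_1(\|\sigma\|e^{-qm}+z)$. Otherwise put $\nu^z(c)=0$. This quantity is $\mF_c$-measurable. By the Cauchy--Schwarz inequality,
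\[
\sum_{c\subset\mB_m}\frac{|\nu^z(c)|^2}{n_c}\lesssim\frac{(\|\sigma\|e^{-qm}+z)^2}{\bar n_m},\qquad
\sum_{c\subset\mB_m}|\nu^z(c)|\lesssim\|\sigma\|e^{-qm}+z.
\]
Lemma \ref{l:one} shows that $\Theta_m=|\sum_{c\subset\mB_m}\nu^z(c)e_c|$ satisfies
\begin{equation}\label{block}
E\Theta_m\lesssim(\|\sigma\|e^{-qm}+z)\bar n_m^{-1/2}.
\end{equation}
Since $q\ne\kappa/2$, the sum $\Theta=\sum_{m<M}\Theta_m$ has $E\Theta\lesssim\epsilon_n\|\sigma\|+z\bar n_M^{-1/2}$.

On $\Omega_n\cap\{|\bar\sigma|+\Theta\le z\}$, no cell is truncated. Indeed, if none is truncated before $\mB_m$, then $D_m^*\le z$, and (\ref{s1}) shows that none is truncated in $\mB_m$. On this event $\max_m|D_m-\bar\sigma|\le\Theta$.

Taking $\sigma=\iota$ and $z=2$, we obtain $R(0)/\pi R\to1$ in probability from (\ref{s3}). Taking $\bar\sigma=0$ and $z=y\epsilon_n\|\sigma\|$, we obtain $\Pr(D_M^*>z)\lesssim1/y+o(1)$. Now (\ref{s3}) proves (a).

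(b) The same argument gives $\sigma R/R(0)=D_M+o_p(n^{-1/2})$. By (\ref{block}) and $q>\kappa/2$, the variable $\sqrt n(D_M-D_{m_0})$ tends to zero in probability as $n\to\infty$ and then $m_0\to\infty$. So does the corresponding tail of $\sqrt n\,\Pn\zeta_j$. We may therefore work on a fixed interval $[0,m_0]$.

On this interval $\wh\nu\to\nu$ in $L_2$, in probability, by (\ref{s2}). Hence
\[
\sum_cn_c\{\wh\nu(c)/n_c-\nu(c)/(np_c)\}^2=o_p(1/n).
\]
Apply Lemma \ref{l:one} to these adapted differences, stopping before the sum of squares exceeds an arbitrarily small multiple of $1/n$. The conditional means of $\omega_{ic}-1$ contribute $O_p(n^{-1/2}/\log n)$. Thus
\[
D_{m_0}=\frac1n\sum_{i=1}^n\sum_{c\subset[0,m_0]}I(i\in\mR_c)\frac{\nu(c)}{p_c}\omega_{ic}^\circ+o_p(n^{-1/2}).
\]
The inner sums are independent and centered. It suffices to show that each converges in mean square to the part of $\zeta_j(\sigma)$ with $V_k\le m_0$.

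The step function $\nu(c)/p_c$ converges to $\nu/w_j$ in $L_2$, because cell averages converge in $L_2$ and $w_j$ is bounded above and below. Given a recorded $H_k$, another visit falls in the same cell with probability $O(b_M)$. Otherwise $\omega_{ic}^\circ-\omega_k^\circ=O(b_M)(1+|\omega_k^\circ|)$. For $k\ge1$, the density of $V_k$ on $(0,m_0]$ is at most $B^km_0^{k-1}/(k-1)!$. So the difference between the terms for visit $k$ has $L_2$ norm $o(1)\{B^km_0^{k-1}/(k-1)!\}^{1/2}$, uniformly in $k$. For $k=0$ it is $o(1)$. These bounds are summable.
\end{proof}

\noindent\emph{Completion of the proof.} The joint density of $(V_1,\ldots,V_k)$ is at most $B^k$. Summing over the value of $k^*$ shows that, for $F=e^{C_2(k^*+1)}$ with any constant $C_2$, and for $g\ge0$,
\begin{equation}\label{mom}
EF\lesssim1,\qquad E\Big\{F\sum_{k=1}^{k^*}g(V_k)\Big\}\lesssim\int_0^{t_0}g(t)dt.
\end{equation}
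We take $C_2$ as large as needed below.

Define $\bar A_j$ as $\wh A_j$, with $\bar\phi_j$ in place of $\wh\psi_j$. Because the windows are symmetric, (A1) gives, on $[0,t_0]$,
\begin{equation}\label{bias}
\sup|\bar A_j-A_j|\lesssim h,\qquad\int|\bar A_j-A_j|\lesssim h^2+n^{-1/2}/\log n.
\end{equation}
Let $\chi_l$ be the hat function at $lh$. Let $\sigma_{jl}+\iota$ be the probability measure on the $l$th window with density proportional to $\bar\phi_j$. Then
\[
\wh A_j-\bar A_j=\sum_l\log(1+y_{jl})\chi_l,\qquad y_{jl}=\sigma_{jl}R_j/R_j(0).
\]
The vector measure $(\sigma_{jl})_l$ has norm $O(1/h)$. Lemma \ref{l:main}(a) therefore gives
\begin{equation}\label{nodes}
\sum_ly_{jl}^2=O_p(\epsilon_n^2/h^2)=o_p(1).
\end{equation}
By (\ref{mom}), the averages $\Pn\{F\sum_k\chi_l(V_k)\}$ have means $O(h)$, and their variances sum to $O(1/n)$. Their maximum is thus $O_p(h)$. Consequently
\begin{equation}\label{quad}
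\Pn\Big\{F\sum_j\sum_{k=1}^{k^*}(\wh A_j-A_j)^2(V_k)\Big\}=O_p(h^2+\epsilon_n^2/h).
\end{equation}

Expand the exponential in (\ref{W}), using $\sup|\wh A_j-A_j|=o_p(1)$. Up to a remainder bounded by (\ref{quad}),
\[
\wh\theta(f)=\Pn\Gamma+\sum_j\Pn\Lambda_j(\wh A_j-A_j),
\]
where, for functions with $g(0)=0$,
\[
\Lambda_j(g)=\sum_{k=1}^{k^*}\delta_kW_k\{f(H_k)-f(H_{k-1})\}\sum_{i<k}I(J_i=j)\{g(V_{i+1})-g(V_i)\}.
\]
By (\ref{mom}), $E|\Lambda_j(g)|\lesssim\int_0^{t_0}|g|$. Hence $E\Lambda_j(g)=\int g\ell_j$ for a bounded function $\ell_j$ supported on $(0,t_0]$, and the contribution of $\bar A_j-A_j$ is controlled by (\ref{bias}). The variances of the $\Pn\Lambda_j(\chi_l)$ sum to $O(1/n)$. By (\ref{nodes}) and the Cauchy--Schwarz inequality, replacing these averages by their means costs $O_p(\epsilon_n^2/h)$. So does replacing $\log(1+y_{jl})$ by $y_{jl}$. We conclude that
\[
\wh\theta(f)-\theta(f)=(\Pn-E)\Gamma+\sum_j\frac{\sigma_j^{(n)}R_j}{R_j(0)}+O_p\Big(h^2+\frac{\epsilon_n^2}h+\frac{n^{-1/2}}{\log n}\Big),
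\]
where $\sigma_j^{(n)}=\sum_l(\int\ell_j\chi_l)\sigma_{jl}$ has mass zero and bounded norm. Part (a) follows from Lemma \ref{l:main}(a).

Under the conditions of (b), we can choose $q\in(\kappa/2,r)$ with $e^{-qM}=o(n^{-1/2})$. The last remainder is then $o_p(n^{-1/2})$. Also $\sigma_j^{(n)}$ converges in $L_2$ to $\sigma_j=\ell_j-(\int\ell_j)\iota$. Apply Lemma \ref{l:main}(a) to $\sigma_j^{(n)}-\sigma_j$ and Lemma \ref{l:main}(b) to $\sigma_j$. This proves (b), with
\begin{equation}\label{IF}
\Psi=\Gamma-\theta(f)+\sum_j\zeta_j(\sigma_j).
\end{equation}
\qed

\section*{Proof of Theorem \ref{t:beta}}

Each estimating function has the form $\sum_lh\Phi\{\wh\theta(f_l)/h\}$. Here $\Phi(x)=x_1-x_2x_3/x_4$, and $f_l$ collects the four integrals over $\mI_l$. Put $v_l=h(k^*+1)+\sum_kI(V_k\in\mI_l)$. Then
\[
|f_l(H_0)|+\sum_{k=1}^{k^*}|f_l(H_k)-f_l(H_{k-1})|\lesssim v_l,\qquad\sum_lv_l\lesssim k^*+1.
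\]
As before, $\max_l\Pn(Fv_l)\lesssim h$ with probability tending to one.

Evaluate $f_l$ at the true parameters, and let $\Gamma_l$ be (\ref{Gamma}) for $f_l$. Let $\wh W_k$ denote the estimated weights. By the Cauchy--Schwarz inequality and (\ref{quad}),
\[
\sum_l|\wh\theta(f_l)-\Pn\Gamma_l|^2\lesssim\max_l(\Pn v_l)\ \Pn\Big\{(k^*+1)\max_{k\le k^*}|\wh W_k-W_k|^2\Big\}=O_p(h^3+1/n).
\]
The variances of the $\Pn\Gamma_l$ sum to $O(1/n)$. Thus $d_l=\{\wh\theta(f_l)-\theta(f_l)\}/h$ satisfies
\[
h\sum_l|d_l|^2=O_p\{h^2+1/(nh)\}=o_p(n^{-1/2}),\qquad\max_l|d_l|^2=O_p\{h+1/(nh^2)\}=o_p(1).
\]

By (\ref{event}) and (\ref{visit}), $\theta(f_l)/h$ is the average over $\mI_l$ of a Lipschitz function $x(t)$ with $\Phi\{x(t)\}=0$ and with $x_4$ bounded away from zero. For $U_2$ this function is $(\mu_0s^{(1)},\mu_0s^{(0)},\lambda_0s^{(1)},\lambda_0s^{(0)})$. For $U_1$ it is $(\lambda_0s_X^{(1)},\lambda_0s_X^{(0)},s_X^{(1)},s_X^{(0)})$, where $s_X^{(k)}$ is the analogue of $s^{(k)}$ for $(X,\alpha_0)$. Expanding $\Phi\{x(t)\}$ about the average and integrating over $\mI_l$ gives $\Phi\{\theta(f_l)/h\}=O(h^2)$. At the true parameters, each estimating function therefore equals
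\[
(\wh\theta-\theta)(f^{(n)})+o_p(n^{-1/2}),\qquad f^{(n)}=\sum_l\nabla\Phi\{\theta(f_l)/h\}f_l.
\]
Let $f$ be obtained from $f^{(n)}$ by using the coefficient $\nabla\Phi\{x(t)\}$ inside the integrals. It does not depend on $n$, and $|f^{(n)}-f|(H_k)\lesssim h(k+1)$. By Theorem \ref{t:est}(a), replacing $f^{(n)}$ by $f$ costs $O_p(hn^{-1/2})$. By Theorem \ref{t:est}(b), $\sqrt n(U_1,U_2)$ is then asymptotically normal with mean zero.

The parameter derivatives of $f_l$ obey the same bounds as $f_l$. It follows that the Jacobian at $(\alpha_0,\beta_0)$ converges in probability to a block triangular matrix. Its diagonal blocks are the negatives of the two nonsingular matrices in (A6). The bound on $\max_l\Pn(Fv_l)$ shows that, in a small fixed neighborhood and with probability tending to one, the denominators $x_4$ stay away from zero and the second derivatives of $(U_1,U_2)$ are bounded. The inverse function theorem and a Taylor expansion complete the proof. \qed

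\section*{Proof of Theorem \ref{t:low}}

We construct two models in which every visit is an event visit and the visits form a Markov chain. The state is a uniform baseline label, independent of everything else, so we omit it.

Put $\rho=e^{-r}$. Let $v(t)$ be $1$ on the first half of each block and $-1$ on the second half. Choose a continuous, piecewise linear function $g$ of period one with
\[
g(0)=0,\qquad g(1-t)=-g(t),\qquad\int_0^{1/2}g=\tfrac12,\qquad\rho\sup|g|<1.
\]
A trapezoidal approximation of $v$ with height slightly above one will do. In model 0, $V_1$ is uniform on $\mB_0$. A visit at $s\in\mB_m$ is followed by one in $\mB_{m+1}$, with density $p^0(s,t)=1+\rho g(s)v(t)$.

Let $(x_m)_{m\ge0}$ be a finitely supported sequence with $\sum|x_m|$ below a small constant. Put $\xi(0)=1$ and $\xi=1+x_mg$ on $\mB_m$. Then $\xi$ is Lipschitz, $P^0\xi(0)=1$, and $P^0\xi=1+\rho x_{m+1}g$ on $\mB_m$. Define the visit kernel of model 1 and the two exit hazards by
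\[
p^1(s,t)=\frac{p^0(s,t)\xi(t)}{P^0\xi(s)},\qquad a^0=\kappa-|\xi'/\xi|,\qquad a^1=a^0+\xi'/\xi.
\]
Both hazards lie in $[\kappa/2,\kappa]$. Since $N^*(1/2)=I(V_1\le1/2)$, the two values of $\theta$ differ by $x_0/2$.

\emph{Both models belong to the class.} Condition (A1) holds because $g$ is piecewise linear. The gaps are at most two. The transition densities are bounded above and below on the next block, and they are Lipschitz away from the lines where $s$ or $t$ is a multiple of $1/2$. This gives (A2), (A4), (A5) and $u\le B$.

To check (\ref{forget}), note that given the half-block in which a visit falls, its position is independent of the preceding visit. The half-blocks therefore form a two-state Markov chain. From block $m$ to block $m+1$, the two probabilities of moving to the first half differ by $\rho$ in model 0, and by $\rho+O(|x_m|+|x_{m+1}|)$ in model 1. A product of $d$ consecutive differences is $O(\rho^d)$, because $\sum|x_m|$ is bounded. This proves (\ref{forget}). None of the constants depends on $(x_m)$.

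\emph{The recorded data are close.} Since $\phi^1=\phi^0\xi$,
\[
K^1(s,dt)=K^0(s,dt)\,\frac{\xi(s)}{P^0\xi(s)}.
\]
The ratio is one at the origin and $1+O(|x_m-\rho x_{m+1}|)$ on $\mB_m$. In both models the probability of no further recorded visit is bounded below, because the gap densities are bounded and the hazards are at least $\kappa/2$. So one transition from $\mB_m$ has Kullback--Leibler divergence $O\{(x_m-\rho x_{m+1})^2\}$. As $\int|\xi'/\xi|$ is bounded, the visit in $\mB_m$ is recorded with probability $O(e^{-\kappa m})$. By the chain rule, the divergence between the two samples is at most a constant times
\begin{equation}\label{KL}
n\sum_me^{-\kappa m}(x_m-\rho x_{m+1})^2.
\end{equation}

\emph{Choice of the sequence.} Let $\epsilon'>0$ be a small constant.
\begin{enumerate}
\item Take $x_0=\epsilon'n^{-1/2}$ and $x_m=0$ for $m\ge1$.
\item Take $x_m=\epsilon'\rho^{T-m}I(m\le T)$ with $T=\lceil\kappa^{-1}\log n\rceil$. Only $m=T$ contributes to (\ref{KL}), and $x_0\asymp n^{-r/\kappa}$.
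\item If $\tau<\infty$, take the same sequence with $T=\lceil\tau\rceil$. Then $K^1(s,\cdot)=K^0(s,\cdot)$ for $s\le T$, so the data before the lock have the same law in both models. Here $x_0\asymp e^{-r\tau}$.
\item If $\kappa=2r$, take $x_m=\epsilon'(T/n)^{1/2}\rho^{-m}(1-m/T)_+$ with $T=\lceil(2\kappa)^{-1}\log n\rceil$. Then $\sum|x_m|\to0$ and $x_0\asymp(\log n/n)^{1/2}$.
\end{enumerate}
In cases 1, 2 and 4, expression (\ref{KL}) is at most $\epsilon'^2$. For small $\epsilon'$, Pinsker's inequality shows that the total variation distance between the samples is at most $1/2$ in every case. Any estimator then errs by at least $x_0/4$, with probability at least $1/4$, in one of the two models. Taking the largest of the separations proves the theorem. \qed

\end{document}
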